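# One periodic order matches the least squares bound of random projections for all convex sets, up to logarithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider $N$ closed convex sets in a real Hilbert space, possibly without a common point, and apply their underrelaxed projections in a periodic order. De Pierro's conjecture concerns the approach of the limit cycles to least squares solutions as the relaxation parameter tends to zero. How small the parameter must be depends on the order. If each set is used once per period, it may have to be a negative power of $N$, whichever permutation is chosen. For a random order and averaged iterates, it need not depend on $N$.

We construct an explicit periodic order that is independent of the sets and of the space. At the end of every period, the average of the iterates satisfies the standard bound for the random order up to a factor polylogarithmic in $N$. The factor is within a prescribed tolerance of one when the relaxation parameter is below an inverse polylogarithmic threshold. The barycentre of every cycle then nearly minimizes the least squares objective. For linearly regular sets with a common point, the iterates converge at the rate guaranteed for random projections, up to a polylogarithmic factor and an additive term in the time constant. The period and the additive term are quasipolynomial in $N$. They are polynomial if a loss of $N^\alpha$, for any fixed $\alpha>0$, is accepted. The results extend to the incremental gradient method for nonnegative smooth convex functions.

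*2020 Mathematics Subject Classification.* Primary 47H09, 65K05; Secondary 68W20, 90C25.

*Key words and phrases.* Control sequence, derandomization, Hilbert space, least squares solution, projection, underrelaxation.

## 1. Introduction

Our setting is the following:

$$X\text{ is a real Hilbert space},\qquad N\ge2,\qquad I:=\{1,\dots,N\},\tag{1.1}$$

and

$$C_i\subset X\text{ is nonempty, closed and convex, with projector }P_{C_i},\text{ for each }i\in I.\tag{1.2}$$

The *least squares solutions* are the minimizers of

$$\Phi(x):=\frac1N\sum_{i\in I}d^2(x,C_i).\tag{1.3}$$

Given a *control* $(i_s)_{s\ge1}$ in $I$, a parameter $\lambda\in\,]0,1]$ and a point $x_0\in X$, we consider the orbit and its averages

$$x_s:=(1-\lambda)x_{s-1}+\lambda P_{C_{i_s}}x_{s-1},\qquad z_T:=\frac1T\sum_{s=0}^{T-1}x_s.\tag{1.4}$$

**Definition 1.1** (balanced controls and cycles)**.** A control of period $p$ is *balanced* if every index occurs $p/N$ times per period. An orbit with $x_p=x_0$ is a *cycle*, and $z_p$ is its *barycentre*.

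For three or more sets, the cycles of the classical method have no variational characterization [1]. Underrelaxation is the traditional remedy. De Pierro [8] conjectured that the limit cycles shrink to a least squares solution as $\lambda\to0^+$. For affine subspaces of a Euclidean space, this follows from work of Censor, Eggermont and Gordon [6]. Bauschke and Edwards [4] proved it for translates of regular subspaces of a Hilbert space. For general convex sets the cycles need not converge [7], but weak cluster points of bounded families of cycles are least squares solutions [2, Theorem 2.8].

These results keep the sets fixed while $\lambda$ tends to zero. Since a small $\lambda$ slows the method down, one also wants to know how small it has to be. The last example of [4] shows that the cycles depend strongly on the order of the sets. This suggests looking for one order that is good for every family. The benchmark is the random order.

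**Fact 1.2** (random control)**.** *Let the indices $i_s$ be independent and uniformly distributed on $I$. Then:*

(i) *For all $y\in X$ and $T\ge1$,*
$$\sqrt{\mathbb E\,\Phi(z_T)}\le(1+2\lambda)\Big(\sqrt{\Phi(y)}+\frac{\|x_0-y\|}{\sqrt{\lambda T}}\Big).\tag{1.5}$$

(ii) *If $C:=\bigcap_iC_i\ne\varnothing$ and $d^2(\cdot,C)\le\kappa\Phi$ for some $\kappa\ge1$, then $\mathbb E\,d^2(x_s,C)\le e^{-\lambda s/\kappa}d^2(x_0,C)$.*

Bounds of type (i) are standard for stochastic gradient methods [14]. For (ii), see [10], [12] and [15]. Short proofs are recalled in Remark 2.3. Neither bound contains $N$ explicitly.

**Remark 1.3.** Considerably less is known for deterministic controls.

(i) Sun and Ye [16] showed that cyclic projections onto hyperplanes can be slower than random projections by a factor of order $N^2$, for every permutation. In the language of coordinate descent, they asked whether some other deterministic method comes close to the random one. See [9] for the corresponding sharp comparison for subspaces, and [18] for recent bounds on the cyclic Kaczmarz method.

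(ii) Reorderings that depend on the data can improve the cyclic bounds; see [11] and [13]. Here the control is chosen first, and the sets may then be chosen with full knowledge of it, in any dimension. We know of no published bound in this setting that avoids losing a power of $N$.

(iii) Woodworth and Srebro [17] separated the deterministic and randomized oracle complexities of finite sums. Their smooth deterministic lower bound corresponds to an error of order $N^2/T^2$. It leaves room for a bound such as (1.5) when $T$ is large.

(iv) No permutation gives an analogue of (1.5), even for affine subspaces, unless $\lambda=O(N^{-1/2})$; see Example 6.3.

Our aim is to remove the randomness from Fact 1.2 for arbitrary convex sets. For every $N$ and every $\varepsilon\in\,]0,1]$, we construct a balanced control of period $p$ and a number $\Lambda$ such that

$$\Lambda\le c\,\varepsilon^{-3}\log^4(2N/\varepsilon)\quad\text{and}\quad\log p\le c\log^4(2N/\varepsilon).\tag{1.6}$$

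Here and below, $c$ denotes an absolute constant whose value may change. Put

$$\gamma_\lambda:=1+\varepsilon+\sqrt{\lambda\Lambda}+\lambda\Lambda.\tag{1.7}$$

The following hold for every space $X$, every family (1.2), every $x_0$ and every $\lambda\in\,]0,1]$.

- If $T$ is a multiple of $p$, then (1.5) holds without the expectation and with $\gamma_\lambda$ in place of $1+2\lambda$ (Theorem 6.1). In particular, if $\lambda\le\varepsilon^2/\Lambda$, then *the barycentre of every cycle minimizes $\Phi$ up to the factor $(1+3\varepsilon)^2$.* No regularity is required.

- Under the hypotheses of Fact 1.2(ii), the iterates themselves converge linearly, with time constant at most $16\gamma_\lambda^2\kappa/\lambda+(2p)^{10}$ (Theorem 5.2). For $\varepsilon=1$ and $\lambda=1/\Lambda$, the first term is $O(\kappa\log^4N)$.

For fixed $\alpha>0$ and $\varepsilon$, a variant has $\Lambda=O(N^\alpha)$ and a period polynomial in $N$. In both versions the periods are too long for practical use, and the second result improves on cyclic projections only when $\kappa$ is large compared with a power of $p$.

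The difficulty is that an orbit can anticipate a deterministic control. It may stay close to the set that comes next while being far from most of the others. Our control inserts *probes*, which use certain sets ahead of their turn. Two estimates then reinforce each other. If an averaged orbit moves no faster than a random walk, it can hardly anticipate the probes. If it hardly anticipates the probes, convexity forces a coarser average to move more slowly. Each round takes a square root of the loss, so about $\log\log N$ rounds suffice.

Section 2 collects the auxiliary results, and Section 3 defines the control. The two estimates are combined in Section 4. Linear convergence is treated in Section 5. Section 6 contains the main result and two examples that delimit it.

## 2. Standing assumptions and auxiliary results

The proofs work at no extra cost in a wider setting. For the rest of the paper,

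$$f_i\colon X\to[0,+\infty[\ \text{ is convex and differentiable with a 1-Lipschitz gradient, for each }i\in I.\tag{2.1}$$

We fix $\lambda\in\,]0,1]$ and write

$$d_i:=\sqrt{2f_i},\qquad\Phi:=\frac1N\sum_{i\in I}d_i^2,\qquad R_i:=\operatorname{Id}-\lambda\nabla f_i,\qquad x_s:=R_{i_s}x_{s-1}.\tag{2.2}$$

The choice $f_i=\frac12d^2(\cdot,C_i)$ gives back (1.3) and (1.4). The *residuals* of an orbit and their root mean square over $T$ steps are

$$\rho_s:=d_{i_s}(x_{s-1}),\qquad G:=\Big(\frac1T\sum_{s=1}^T\rho_s^2\Big)^{1/2}.\tag{2.3}$$

For $\mu>0$, we also use the Moreau envelope

$$e_{\mu,i}(y):=\inf_{y'\in X}\big(d_i^2(y')+\mu\|y-y'\|^2\big).\tag{2.4}$$

**Proposition 2.1.** *Let $i\in I$, $x,y\in X$ and $\mu>0$. Then:*

(i) $\|\nabla f_i(x)\|\le d_i(x)$, *and both $d_i$ and $\sqrt\Phi$ are 1-Lipschitz;*

(ii) $\|R_ix-R_iy\|^2+\|(x-R_ix)-(y-R_iy)\|^2\le\|x-y\|^2$;

(iii) $\|R_ix-y\|^2-\|x-y\|^2\le\lambda\big(d_i^2(y)-d_i^2(x)\big)+2\lambda^2d_i(x)d_i(y)\le2\lambda d_i^2(y)$;

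(iv) $\|R_ix-y\|^2-\|x-y\|^2\le\lambda\big(e_{\mu,i}(y)+d_i^2(x)/\mu\big)$.

*Proof.* Put $g:=\nabla f_i(x)$ and $g':=\nabla f_i(y)$. We use the standard inequalities (see [3, Theorem 18.15])

$$\tfrac12\|g-g'\|^2\le f_i(y)-f_i(x)-\langle g,y-x\rangle\le\tfrac12\|y-x\|^2.\tag{2.5}$$

(i): The upper bound with $y=x-g$ gives $\|g\|^2\le2f_i(x)$. For general $y$, it then gives $d_i^2(y)\le(d_i(x)+\|y-x\|)^2$. The claim for $\sqrt\Phi$ follows from Minkowski's inequality.

(ii): Adding the lower bounds for $(x,y)$ and $(y,x)$ gives $\langle g-g',x-y\rangle\ge\|g-g'\|^2$. This implies (ii) because $\lambda\le1$.

(iii): The left side equals $2\lambda\langle g,y-x\rangle+\lambda^2\|g\|^2$. By (2.5), this is at most
$$\lambda\big(d_i^2(y)-d_i^2(x)\big)+\lambda^2\big(\|g\|^2-\|g-g'\|^2\big).$$
The last bracket is at most $2\langle g,g'\rangle\le2d_i(x)d_i(y)$. For the second inequality, use $2\lambda d_i(x)d_i(y)\le d_i^2(x)+d_i^2(y)$.

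(iv): For every $y'\in X$, convexity and (i) give
$$2\langle g,y-x\rangle=2\langle g,y'-x\rangle+2\langle g,y-y'\rangle\le d_i^2(y')-d_i^2(x)+\mu\|y-y'\|^2+d_i^2(x)/\mu.$$
Add $\lambda\|g\|^2\le d_i^2(x)$, multiply by $\lambda$, and take the infimum over $y'$. ☐

In particular, step $s$ has length at most $\lambda\rho_s$.

**Proposition 2.2.** *Let the control be balanced, let $T$ be a multiple of its period, and let $y\in X$. Put $W:=\sqrt{\Phi(y)}+\|x_0-y\|/\sqrt{\lambda T}$. Then:*

(i) $G\le(1+2\lambda)W$;

(ii) $\|x_s-y\|^2\le2\lambda TW^2$ *for* $0\le s\le T$.

*Proof.* Balance gives $\sum_{s=1}^Td_{i_s}^2(y)=T\Phi(y)$. Summing the first inequality of Proposition 2.1(iii) and applying the Cauchy–Schwarz inequality, we obtain $G^2\le W^2+2\lambda GW$. This implies (i). Summing the second inequality gives $\|x_s-y\|^2\le\|x_0-y\|^2+2\lambda T\Phi(y)$, and (ii) follows. ☐

**Remark 2.3.** For the random control, the same computation gives $\mathbb EG^2\le(1+2\lambda)^2W^2$. Independence gives $\mathbb E\rho_s^2=\mathbb E\,\Phi(x_{s-1})$, so that $\mathbb E\,\Phi(z_T)\le\mathbb EG^2$. This is Fact 1.2(i). Fact 1.2(ii) follows from Proposition 2.1(iii) with $y=P_Cx_{s-1}$. Our task is therefore to bound $\Phi(z_T)$ by the residuals without using independence.

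From here on, $\mathbb E$ denotes the mean over $t$ in a common period of the sequences involved. Conditional expectations refer to this uniform distribution of $t$. For a periodic sequence $u=(u_t)_{t\in\mathbb Z}$ in $X$, we put

$$\|u\|_2^2:=\mathbb E\|u_t\|^2,\qquad[u]^2:=\sup_{\ell\ge1}\frac{\mathbb E\|u_{t+\ell}-u_t\|^2}{\ell}.\tag{2.6}$$

The next result provides a sequence that $u$ can hardly anticipate when $[u]$ is small. It combines pairwise independent affine hashing [5] with a dyadic decomposition of Rademacher–Menshov type.

**Proposition 2.4** (seed sequences)**.** *Let $M'\ge1$, and let $\Xi$ be a set whose cardinality $q\ge\max\{2,M'\}$ is a power of two. Put $M:=M'q^3(q-1)$ and $\varphi_t:=t\bmod M'$. There is an $M$-periodic sequence $(\xi_t)$ in $\Xi$ such that:*

(i) *on each block $kM'q\le t<(k+1)M'q$, the pair $(\varphi_t,\xi_t)$ takes every possible value exactly once;*

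(ii) *every $M$-periodic sequence $u$ in $X$ satisfies*
$$\big\|\mathbb E[u\mid\varphi,\xi]-\mathbb E[u\mid\varphi]\big\|_2\le6(\log_2q)\,[u].\tag{2.7}$$

*Proof.* Identify both $\Xi$ and $\{0,\dots,q-1\}$ with the field $\mathbb F_q$, and put $L:=M'q$. Write $t\in\{0,\dots,M-1\}$ as $t=\varphi+M'a+Lk$, where $0\le\varphi<M'$ and $0\le a<q$. Let $k$ enumerate the triples $(k_0,k_1,k_2)\in\mathbb F_q^3$ with $k_2\ne0$, and define
$$\xi_t:=k_0+k_1\varphi+k_2a.$$

(i): For fixed $\varphi$ and $k$, the map $a\mapsto\xi_t$ is a bijection.

(ii): Let $\Pi$ be the orthogonal projector $\mathbb E[\,\cdot\mid\varphi,\xi]-\mathbb E[\,\cdot\mid\varphi]$. Halve the interval $\{0,\dots,L-1\}$ repeatedly, as evenly as possible, and discard empty pieces. After $\nu$ rounds, every piece has length between $b_\nu/2$ and $b_\nu:=\lceil L/2^\nu\rceil$. Use this partition in each block, and let $A_\nu$ be the orthogonal projector that averages over the pieces.

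For $J:=\lceil\log_2L\rceil\le2\log_2q$, we have $A_J=\operatorname{Id}$. By (i), $k$ is independent of $(\varphi,\xi)$, so $\Pi A_0=0$. Hence
$$\Pi u=\sum_{\nu=1}^J\Pi A_\nu(u-A_{\nu-1}u).\tag{2.8}$$

An element of $\operatorname{ran}\Pi$ has the form $v_t=V(\varphi_t,\xi_t)$, where each $V(\varphi,\cdot)$ has mean zero. If $(k_0,k_1,k_2)$ were uniform on all of $\mathbb F_q^3$, the values of $\xi$ at distinct pairs $(\varphi,a)$ would be uniform and pairwise independent. Excluding $k_2=0$ at most doubles the mean of a nonnegative quantity. Thus, for every piece $D$,
$$\mathbb E_k\Big\|\sum_{s\in D}v_{s+Lk}\Big\|^2\le2\sum_{s\in D}\mathbb E_k\|v_{s+Lk}\|^2.$$
Divide by $L|D|$ and sum over the pieces. This gives
$$\|\Pi A_\nu\|^2=\|A_\nu\Pi\|^2\le4/b_\nu.\tag{2.9}$$

Next, the squared deviations of $u$ from its mean on a piece $D$ sum to $|D|^{-1}\sum_{s<s'}\|u_s-u_{s'}\|^2$, where $s$ and $s'$ range over $D$. Consequently,
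$$\|u-A_{\nu-1}u\|_2^2\le\frac2{b_{\nu-1}}\sum_{1\le\ell<b_{\nu-1}}\ell\,[u]^2\le b_{\nu-1}[u]^2\le2b_\nu[u]^2.\tag{2.10}$$
Each term of (2.8) therefore has norm at most $\sqrt8\,[u]$, which proves (2.7). ☐

## 3. The control

Fix $\varepsilon\in\,]0,1]$. Let $n$ be the least power of two with $n\ge\max\{8,\log_2(2N/\varepsilon)\}$. Fix an integer $r\in\{1,\dots,n\}$, and let $\bar r$ be the least power of two with $\bar r\ge r$. Set

$$m:=\lceil r/\varepsilon\rceil,\qquad B:=m+r\le\min\{2m,\,3r/\varepsilon\}.\tag{3.1}$$

Starting from $M_{-1}:=N$, define for $0\le j\le r$

$$n_j:=8^jn,\qquad\Xi_j:=\{1,\dots,n_j\}\times\{0,\dots,2^{n_j}-1\}\times\{0,\dots,\bar r-1\},\tag{3.2}$$

$$q_j:=|\Xi_j|,\qquad M_j:=M_{j-1}q_j^3(q_j-1).\tag{3.3}$$

Each $q_j$ is a power of two, and $\bar rn_j\le n_j^2\le2^{3n_j/4}$. By induction,

$$M_{j-1}\le2^{n_j}\le q_j\le2^{7n_j/4}\quad\text{and}\quad M_j\le2^{8n_j}.\tag{3.4}$$

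Moreover, $q_0\ge2rN/\varepsilon\ge mN$. Let $(\xi_t^j)$ be the $M_j$-periodic sequence in $\Xi_j$ given by Proposition 2.4 for $M'=M_{j-1}$.

**Definition 3.1** (the control)**.** Fix a bijection $\iota\colon\Xi_0\to\{0,\dots,q_0-1\}$. Define $w_t(0)\in I$ by

$$w_t(0)\equiv t+\iota(\xi_t^0)\pmod N.\tag{3.5}$$

For $j=1,\dots,r$ in turn, write $\xi_t^j=(\sigma_1,\sigma_2,\sigma_3)$ and define the *probe*

$$w_t(j):=w_{t+\tau}(l),\quad\text{where}\quad\tau:=\sigma_2\bmod2^{\sigma_1}\quad\text{and}\quad l:=\min\{\sigma_3,j-1\}.\tag{3.6}$$

*Frame* $t$ consists of the $B$ indices

$$\underbrace{w_t(0),\dots,w_t(0)}_{m\text{ times}},\ w_t(1),\dots,w_t(r).\tag{3.7}$$

The control is the concatenation of the frames $0,1,2,\dots$.

Thus a probe of level $j$ copies an index of lower level from the current frame or a later one. The sequence $(w_t(j))_t$ has period $M_j$, so the control has period

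$$p:=BM_r\le2^{9\cdot8^rn}.\tag{3.8}$$

**Proposition 3.2.** *The following hold.*

(i) *The control is balanced.*

(ii) *Conditionally on $t\bmod N$, the index $w_t(0)$ takes each value in $I$ with probability at least $1/((1+\varepsilon)N)$.*

(iii) *Every index occurs as $w_t(0)$ in each block $kNq_0\le t<(k+1)Nq_0$.*

*Proof.* By Proposition 2.4(i), the variables $t\bmod M_{j-1}$ and $\xi_t^j$ are independent and uniform. Conditioning on $\xi_t^j$ and using induction on $j$, we see that every $w_t(j)$ is uniform on $I$. This proves (i).

The probability in (ii) is at least $\lfloor q_0/N\rfloor/q_0\ge m/((m+1)N)$, and $1/m\le\varepsilon$. Item (iii) follows from Proposition 2.4(i) and $q_0\ge N$. ☐

The next property is the reason for (3.6). The probes of one level dominate the upcoming indices of all levels, including the higher ones, on every time scale.

**Proposition 3.3** (domination)**.** *Let $1\le j\le r$, and let $e\colon\mathbb Z\times I\to[0,+\infty[$ be $M_{j-1}$-periodic in its first variable. Then, for all $l\in\{0,\dots,r\}$ and $\ell\ge1$,*

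$$\frac1\ell\sum_{a=0}^{\ell-1}\mathbb E\,e\big(t,w_{t+a}(l)\big)\le K_j\,\mathbb E\,e\big(t,w_t(j)\big),\quad\text{where }K_j:=32r^3n_j.\tag{3.9}$$

*Proof.* Put $M':=M_{j-1}$ and $\Delta(a,l):=\mathbb E\,e(t,w_{t+a}(l))$. For $l<j$, this is $M'$-periodic in $a$. Let
$$\Sigma:=\sum_{l<j}\ \sum_{a=0}^{M'-1}\frac{\Delta(a,l)}{a+1}.$$

Suppose that $l\ge j$. The seed $\xi_{t+a}^l$ is uniform and independent of $t\bmod M_{l-1}$. That residue determines $e(t,\cdot)$ and all indices of levels below $l$. Therefore
$$\Delta(a,l)\text{ is the mean of }\Delta(a+\tau,l'),\tag{3.10}$$
where $(\tau,l')$ comes from a uniform seed in $\Xi_l$ as in (3.6). Here $l'<l$, and $\tau$ is independent of $l'$.

Take $l=j$, and let $0\le a<M'$. By (3.4), there is an admissible $\sigma_1$ with $a+1\le2^{\sigma_1}\le2(a+1)$. So $\tau=a$ has probability at least $1/(2n_j(a+1))$. Each value $l'<j$ has probability at least $1/\bar r$. Hence
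$$\Sigma\le2n_j\bar r\,\Delta(0,j).\tag{3.11}$$

Now apply (3.10) to the left side of (3.9) repeatedly, until the level is below $j$. The result is a convex combination of means of $\Delta(\tau_1+\dots+\tau_k,l')$, where $l'<j$ and $k\le r+1$. In each of these means, the $\tau_i$ are independent and uniform on intervals $\{0,\dots,\ell_i-1\}$.

For $0\le a<M'$, the probability that $\tau_i\equiv a\pmod{M'}$ vanishes if $a\ge\ell_i$. Otherwise it is at most $1/\ell_i+1/M'\le2/(a+1)$.

If $\tau_1+\dots+\tau_k\equiv a\pmod{M'}$, then the least nonnegative residues of the $\tau_i$ sum to at least $a$. So one of them, say $a_i$, satisfies $a_i+1\ge(a+1)/k$. Given the other variables, the congruence determines $a_i$. A union bound over $i$ shows that the congruence has probability at most $2k^2/(a+1)$.

The left side of (3.9) is thus at most $2(r+1)^2\Sigma$. Combine this with (3.11) and $\bar r\le2r$. ☐

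## 4. Diffusion

In Sections 4 and 5, the control is that of Definition 3.1. In this section, $T$ is a multiple of $p$, and $S>0$ is a number such that

$$S\ge G\quad\text{and}\quad\big(\forall y\in\operatorname{conv}\{x_0,\dots,x_T\}\big)\quad\|x_0-y\|^2-\|x_T-y\|^2\le\lambda TS^2.\tag{4.1}$$

Put $\theta:=\lambda B$ and $P:=T/B$. Let $u_t:=x_{tB}$ for $0\le t<P$, and extend $u$ with period $P$. Define

$$u^j:=\mathbb E[u\mid t\bmod M_j]\qquad(-1\le j\le r),\tag{4.2}$$

$$\hat u^j:=\mathbb E[u\mid t\bmod M_{j-1},\,\xi^j],\qquad h_j:=\|\hat u^j-u^{j-1}\|_2\qquad(0\le j\le r).\tag{4.3}$$

The number $h_j$ measures how strongly the orbit anticipates level $j$.

**Proposition 4.1.** *The following estimates hold.*

(i) $h_j\le12n_j[u^j]$ *for* $0\le j\le r$.

(ii) $\mathbb E\,d_{w_t(j)}^2(\hat u_t^j)\le B^2G^2$ *for* $1\le j\le r$.

(iii) $\mathbb E\max_{i\in I}d_i^2(u_t^r)\le16\cdot2^{8n}G^2$.

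(iv) $\sqrt{\Phi(z_T)}\le(1+\varepsilon)G+3\theta G+2h_0$.

*Proof.* (i): Apply Proposition 2.4(ii) to $u^j$ and use (3.4).

Let $g_t^2$ be the sum of the squared residuals in frame $t$, so that $\mathbb Eg_t^2=BG^2$. Every iterate in frame $t$ lies within $\lambda\sqrt B\,g_t$ of $u_t$. Since $w_t(j)$ is a function of $(t\bmod M_{j-1},\xi_t^j)$, Jensen's inequality gives
$$\mathbb E\,d_{w_t(j)}^2(\hat u_t^j)\le\mathbb E\,d_{w_t(j)}^2(u_t)\qquad(0\le j\le r).\tag{4.4}$$

(ii): The number $d_{w_t(j)}(u_t)$ is at most the residual of that probe plus the lengths of the preceding steps in the frame. Hence it is at most $\sqrt B\,g_t$. Now use (4.4).

(iii): Split the frames into the blocks of Proposition 3.2(iii). Each block has $Nq_0B\le2q_0^2$ steps and uses every index. So $\max_id_i(u_t)$ is at most twice the sum of the residuals in the block containing $t$. By the Cauchy–Schwarz inequality,
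$$\mathbb E\max_id_i^2(u_t)\le16q_0^4G^2\le16\cdot2^{8n}G^2.$$
The function $\max_id_i^2$ is convex, so the bound passes to $u^r$.

(iv): One of the first $m$ residuals in frame $t$ is at most $g_t/\sqrt m$. Hence $d_{w_t(0)}(u_t)\le(m^{-1/2}+\lambda\sqrt B)g_t$. Since $B/m\le1+\varepsilon$, it follows from (4.4) and Minkowski's inequality that
$$\big(\mathbb E\,d_{w_t(0)}^2(u_t^{-1})\big)^{1/2}\le\sqrt{1+\varepsilon}\,G+\theta G+h_0.$$
By convexity and Proposition 3.2(ii),
$$\Phi(\mathbb Eu)\le\mathbb E\,\Phi(u_t^{-1})\le(1+\varepsilon)\,\mathbb E\,d_{w_t(0)}^2(u_t^{-1}).$$
Finally, $\|z_T-\mathbb Eu\|\le\theta G$, and $\sqrt\Phi$ is 1-Lipschitz. ☐

Item (i) bounds anticipation in terms of diffusion. We now go in the opposite direction.

**Proposition 4.2** (diffusion of the averaged orbits)**.** *We have:*

(i) $[u^r]^2\le17\cdot2^{8n}\,\theta S^2$;

(ii) $[u^{j-1}]^2\le2K_jB^2\,\theta S(S+h_j)$ *for* $1\le j\le r$.

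*Proof.* Let $y$ be one of the sequences $u^0,\dots,u^r$, and put $D(a):=\mathbb E\|y_{t+a}-y_t\|^2$. The sequence $u-y$ is orthogonal to all shifts of $y$. Thus $\mathbb E\|u_t-y_{t-a}\|^2=\|u-y\|_2^2+D(a)$, and
$$D(a+1)-D(a)=\mathbb E\big(\|u_{t+1}-y_{t-a}\|^2-\|u_t-y_{t-a}\|^2\big).\tag{4.5}$$

For $0\le t<P-1$, frame $t$ leads from $u_t$ to $u_{t+1}$. The last frame ends at $x_T$ instead of $u_P=x_0$. All values of $y$ lie in the convex hull of the orbit, so by (4.1) this discrepancy contributes at most $\lambda TS^2/P=\theta S^2$ to (4.5).

Apply Proposition 2.1(iv), with the point $y_{t-a}$, to each of the $B$ steps of frame $t$. Then average (4.5) over $0\le a<\ell$ and shift $t$ by $a$. For every $\mu>0$, we obtain
$$\frac{D(\ell)}\ell\le\theta\Big(\max_{0\le l\le r}\ \frac1\ell\sum_{a=0}^{\ell-1}\mathbb E\,e_{\mu,w_{t+a}(l)}(y_t)+\frac{G^2}\mu+S^2\Big).\tag{4.6}$$

(i): Take $y=u^r$. Use $e_{\mu,i}\le d_i^2$ and Proposition 4.1(iii), and let $\mu\to+\infty$.

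(ii): Take $y=u^{j-1}$. Choosing $y'=\hat u_t^j$ in (2.4) and using Proposition 4.1(ii), we get
$$\mathbb E\,e_{\mu,w_t(j)}(y_t)\le B^2G^2+\mu h_j^2.$$
Proposition 3.3 applies to $e(t,i):=e_{\mu,i}(y_t)$. Together with (4.6), it yields
$$[u^{j-1}]^2\le\theta\big(K_jB^2G^2+\mu K_jh_j^2+G^2/\mu+S^2\big).$$
The infimum over $\mu$ of the sum of the two middle terms is $2\sqrt{K_j}\,Gh_j$. Since $G\le S$, (ii) follows. ☐

It is essential that $h_j$ appears only to the first power in (ii). For a sufficiently large absolute constant $c_0\ge16$, set

$$\Lambda:=c_0\,\varepsilon^{-3}r^6n^3\,2^{8n/2^r}.\tag{4.7}$$

**Theorem 4.3** (the residuals control the objective)**.** *If $T$ is a multiple of $p$ and $S\ge0$ satisfies (4.1), then*

$$\sqrt{\Phi(z_T)}\le(1+\varepsilon)G+\tfrac14\big(\sqrt{\lambda\Lambda}+\lambda\Lambda\big)S.\tag{4.8}$$

*Proof.* Condition (4.1) persists when $S$ increases, so we may assume that $S>0$. Put $\omega:=\lambda B^3r^3n^3$. Propositions 4.1(i) and 4.2 give
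$$h_r^2\le c\,8^{2r}2^{8n}\omega S^2\quad\text{and}\quad h_{j-1}^2\le c\,8^{3j}\omega S(S+h_j)\qquad(1\le j\le r).\tag{4.9}$$

Let $\eta:=\sqrt\omega+\omega$ and $\beta_j:=\max\{1,h_j/(\eta S)\}$. Both $\omega$ and $\omega\eta$ are at most $\eta^2$, so $\omega S(S+h_j)\le2\eta^2S^2\beta_j$. Hence, with an absolute constant $c_1\ge1$,
$$\beta_r^2\le c_18^{2r}2^{8n}\quad\text{and}\quad\beta_{j-1}^2\le c_18^{3j}\beta_j.$$
Iterate this, and use the convergence of $\sum_jj2^{-j}$, to obtain
$$\beta_0\le\beta_r^{\,2^{-r}}\prod_{j=1}^r\big(c_18^{3j}\big)^{2^{-j}}\le c\,2^{4n/2^r}.\tag{4.10}$$

Since $\theta\le\omega$, we conclude that
$$3\theta G+2h_0\le c\,2^{4n/2^r}(\sqrt\omega+\omega)S.$$
By (3.1), $\omega\le27\lambda\varepsilon^{-3}r^6n^3$. Proposition 4.1(iv) now gives (4.8), provided that $c_0$ is large enough. ☐

**Remark 4.4.** Two choices of $r$ are of interest.

(i) For $r=\log_2n$, we have $\Lambda\le c\,\varepsilon^{-3}n^4$ and $p\le2^{9n^4}$. This gives (1.6).

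(ii) Fix $\alpha>0$ and $\varepsilon$. Choose a positive integer $r_0$ with $2^{r_0}\ge32/\alpha$, and let $r=\min\{n,r_0\}$. Since $n\le8+2\log_2(2N/\varepsilon)$, we get $\Lambda=O(N^\alpha)$ and $p=N^{O(1)}$, with constants depending only on $\alpha$ and $\varepsilon$.

In either case, $\gamma_\lambda$ is defined by (1.7).

## 5. Regularity

To pass from averages to iterates, we apply Theorem 4.3 to a single period in which the orbit nearly closes. The next result provides such a period. For $k\ge0$, write

$$y_k:=x_{kp},\qquad v_k:=y_{k+1}-y_k,\qquad\delta_k:=\|v_k\|,\qquad E_k:=\sum_{s=kp+1}^{(k+1)p}\rho_s^2.\tag{5.1}$$

**Proposition 5.1.** *Let $K:=256p^9$ and $E:=\sum_{k<2K}E_k$. Then some $k\in\{K,\dots,2K-1\}$ satisfies*

$$\frac{E_k}p+\delta_k^2\le\frac{2E}{pK}.\tag{5.2}$$

*Proof.* Apply Proposition 2.1(ii) to corresponding steps of two consecutive periods. Summation and the Cauchy–Schwarz inequality give
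$$\|v_{k+1}-v_k\|^2\le p(\delta_k^2-\delta_{k+1}^2).\tag{5.3}$$
In particular, $(\delta_k)$ is nonincreasing. As $\delta_k^2\le pE_k$, it follows that $\delta_K^2\le pE/K$.

Every index occurs in period $k$, so each $d_i(y_k)$ is at most the sum of the residuals in that period. Thus $\Phi(y_k)\le pE_k$. Proposition 2.2(ii), applied to the orbit starting at $y_k$ and with $y=y_k$, shows that
$$\|y_{k+\ell}-y_k\|^2\le2\ell p^2E_k\qquad(\ell\ge1).\tag{5.4}$$

Now $\ell v_k=(y_{k+\ell}-y_k)-\sum_{0\le i<\ell}(v_{k+i}-v_k)$. By (5.3), each term of the sum has squared norm at most $\ell p(\delta_k^2-\delta_{k+\ell}^2)$. Hence
$$\delta_k^2\le4p^2E_k/\ell+2\ell p(\delta_k^2-\delta_{k+\ell}^2).$$
Take $\ell=8p^3$ and sum over $k$:
$$\sum_{k=K}^{2K-1}\delta_k^2\le\frac{4p^2E}\ell+2\ell^2p\,\delta_K^2\le\frac E{2p}+\frac E{2p}.$$
The left sides of (5.2) therefore sum to at most $2E/p$. ☐

**Theorem 5.2** (linear convergence)**.** *Suppose that $C:=\{x\in X:\Phi(x)=0\}$ is nonempty and that $d^2(\cdot,C)\le\kappa\Phi$ on the convex hull of the orbit. Then, for every $s\ge0$,*

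$$d^2(x_s,C)\le e^{1-s/\tau}d^2(x_0,C),\quad\text{where}\quad\tau:=\frac{16\gamma_\lambda^2\kappa}\lambda+(2p)^{10}.\tag{5.5}$$

*Moreover, $(x_s)$ converges strongly to a point $\bar x\in C$, and $\|x_s-\bar x\|\le2d(x_s,C)$.*

*Proof.* By Proposition 2.1(iii),
$$(\forall y\in C)\qquad\|x_s-y\|^2\le\|x_{s-1}-y\|^2-\lambda\rho_s^2.\tag{5.6}$$
Thus $D_s:=d^2(x_s,C)$ is nonincreasing. With $H:=2Kp=512p^{10}$, we also have $\lambda E\le D_0-D_H$.

Take $k$ from Proposition 5.1. Let $z$ be the average of $x_{kp},\dots,x_{(k+1)p-1}$, and put $G_k:=\sqrt{E_k/p}$ and $S:=G_k+\delta_k$. Then $S^2\le8E/H$.

The convex hull of $x_{kp},\dots,x_{(k+1)p}$ has diameter at most $\lambda pG_k$. For every $y$ in this hull,
$$\|y_k-y\|^2-\|y_{k+1}-y\|^2\le2\lambda pG_k\delta_k\le\lambda pS^2.$$
So Theorem 4.3 applies to this period and gives $\sqrt{\Phi(z)}\le\gamma_\lambda S$. Therefore
$$\sqrt{D_H}\le d(y_k,C)\le d(z,C)+\|y_k-z\|\le(\gamma_\lambda\sqrt\kappa+\lambda p)S.$$

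With $A:=16(\gamma_\lambda^2\kappa/\lambda+p^2)$, this implies $HD_H\le A(D_0-D_H)$. Since $A+H\le\tau$,
$$D_H\le\Big(1-\frac H{A+H}\Big)D_0\le e^{-H/\tau}D_0.$$
Repeat the argument from $x_H,x_{2H},\dots$. Monotonicity of $(D_s)$ and $H\le\tau$ yield (5.5).

Finally, (5.6) with $y=P_Cx_s$ gives $\|x_{s'}-x_s\|\le2d(x_s,C)$ for $s'\ge s$. This proves the last assertion. ☐

**Remark 5.3.** We add three comments on Theorem 5.2.

(i) Take $\varepsilon=1$ and $r=\log_2n$. The first term of $\tau$ is $O(\kappa\log^4N)$ for $\lambda=1/\Lambda$. For unrelaxed projections it is $O(\kappa\log^8N)$.

(ii) For closed subspaces $L_i$ with intersection $L$, one may take $1/\kappa=1-\|\frac1N\sum_iP_{L_i\cap L^\perp}\|$ whenever this number is positive. By [4, Theorem 5.4], that happens exactly when the subspaces are regular.

(iii) No control can improve the linear dependence on $\kappa$. Let $N$ be even, and take $N/2$ copies of each of two lines through $0$ in $\mathbb R^2$ that meet at an acute angle $\psi$. Then $\kappa=1/\sin^2(\psi/2)$. An orbit starting in an acute sector stays there, and each step multiplies $\|x_s\|^2$ by at least $\cos^2\psi\ge1-4/\kappa$.

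## 6. Main result

We can now give the deterministic counterpart of (1.5). It requires neither regularity nor the existence of cycles or of least squares solutions.

**Theorem 6.1** (one control for all convex sets)**.** *Let $N\ge2$ and $\varepsilon\in\,]0,1]$. The control of Definition 3.1 with $r=\log_2n$ is balanced and depends only on $N$ and $\varepsilon$. Its period $p$ and the number $\Lambda$ satisfy (1.6).*

*For every real Hilbert space $X$, every family (1.2) or, more generally, (2.1), every $\lambda\in\,]0,1]$, all $x_0,y\in X$, and every positive multiple $T$ of $p$,*

$$\sqrt{\Phi(z_T)}\le\big(1+\varepsilon+\sqrt{\lambda\Lambda}+\lambda\Lambda\big)\Big(\sqrt{\Phi(y)}+\frac{\|x_0-y\|}{\sqrt{\lambda T}}\Big).\tag{6.1}$$

*For fixed $\alpha>0$ and $\varepsilon$, the same inequality holds with $\Lambda=O(N^\alpha)$ for a balanced control whose period is polynomial in $N$.*

*Proof.* The assertions on the control and its parameters are Proposition 3.2(i) and Remark 4.4.

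Let $W$ be as in Proposition 2.2. That proposition gives $G\le(1+2\lambda)W\le3W$. It also shows that the squared diameter of $\operatorname{conv}\{x_0,\dots,x_T\}$ is at most $8\lambda TW^2$. So (4.1) holds with $S=3W$, and Theorem 4.3 gives
$$\sqrt{\Phi(z_T)}\le\Big((1+\varepsilon)(1+2\lambda)+\tfrac34\big(\sqrt{\lambda\Lambda}+\lambda\Lambda\big)\Big)W.$$
Since $2\lambda(1+\varepsilon)\le4\lambda\le\lambda\Lambda/4$, this proves (6.1). ☐

**Corollary 6.2** (cycles and least squares)**.** *For the controls of Theorem 6.1, the barycentre $z$ of every cycle satisfies*

$$\Phi(z)\le\gamma_\lambda^2\inf\Phi.\tag{6.2}$$

*If $\lambda\le\varepsilon^2/\Lambda$, the factor is at most $(1+3\varepsilon)^2$. If $\lambda=\varepsilon=1$ and $r=\log_2n$, it is $O(\log^8N)$.*

*Proof.* Along a cycle, $z_T=z$ for every multiple $T$ of $p$. Let $T\to+\infty$ in (6.1), and then take the infimum over $y$. ☐

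Our first example shows that a period longer than $N$ is necessary.

**Example 6.3** (every permutation fails)**.** Let $v_1,\dots,v_N$ be unit vectors in $Y:=\mathbb R^{N-1}$ with $\langle v_i,v_j\rangle=-1/(N-1)$ for $i\ne j$. Let $X:=Y\times Y^N$, and let $J_i\colon Y\to Y^N$ be the $i$th coordinate injection. Put

$$V_i:=\mathbb R(v_i,0)+\{(u,J_iu):u\in Y,\ u\perp v_i\},\qquad C_i:=-(v_i,0)+V_i^\perp.\tag{6.3}$$

Then $\min\Phi=1$. For every balanced control of period $N$ and every $\lambda\in\,]0,1]$, cycles exist, and their barycentres satisfy

$$\sqrt{\Phi(z)}\ge\lambda\sqrt{N/24}-1.\tag{6.4}$$

*Proof.* We have $x-P_{C_i}x=(v_i,0)+P_{V_i}x\in V_i$. Since $\sum_iv_i=0$, the origin minimizes $\Phi$, with value $1$. Cycles exist by [4, Remark 5.3(iii) and Theorem 5.6].

Along a cycle, the vectors $x_{s-1}-P_{C_{i_s}}x_{s-1}$ sum to zero. Their components in $Y^N$ lie in different factors, so these components vanish. Up to scaling, the only linear relation among the $v_i$ is $\sum_iv_i=0$. Hence the vectors equal $b(v_{i_s},0)$ for a single number $b$. Summing the equations $b=1+\langle x_{s-1},(v_{i_s},0)\rangle$ over $s$ gives $b=1+\lambda b/2$, so $b\ge1$.

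A sum of $a$ distinct vectors $v_i$ has squared norm $a(N-a)/(N-1)$. Therefore
$$\frac1N\sum_{s=0}^{N-1}\|x_s-z\|^2=\frac{\lambda^2b^2}{2N}\sum_{a=0}^{N-1}\frac{a(N-a)}{N-1}=\frac{\lambda^2b^2(N+1)}{12}.$$
Each $x_s-z$ lies in $Y\times\{0\}$, and $\|P_{V_i}(y,0)\|^2\ge\|y\|^2/2$ for all $y\in Y$. Minkowski's inequality now gives $\sqrt{\Phi(z)}\ge b\big(\lambda\sqrt{(N+1)/24}-1\big)$, which implies (6.4). ☐

The second example, modelled on [4, Example 6.5], shows that no periodic control allows the barycentre in (6.2) to be replaced by the fixed point $x_0$.

**Example 6.4** (singletons)**.** Take any periodic control, and let $i$ be the last index of its period. In $X=\mathbb R$, put $C_i:=\{1\}$ and $C_j:=\{0\}$ for $j\ne i$. Then the unique cycle satisfies $\Phi(x_0)\ge\lambda^2N\min\Phi$.

*Proof.* Every step is a strict contraction that maps $[0,1]$ into itself. So the cycle is unique and lies in $[0,1]$, and its last step gives $x_0\ge\lambda$. Thus $\Phi(x_0)\ge\lambda^2(N-1)/N$, whereas $\min\Phi=(N-1)/N^2$. ☐

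**Remark 6.5.** Two questions remain open. We do not know whether $\Lambda$ can be made independent of $N$ for general convex sets. Nor do we know whether a polylogarithmic $\Lambda$ is compatible with a polynomial period.
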